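# Doubly Robust Semi-Supervised Estimation of Average Treatment Effects with More Confounders than Labels: A Sharp Threshold for the Imputation Error

Claude

*Autonomous unpublished manuscript*

**Summary.** In studies of electronic health records, the outcome is often verified for only $n$ of $N$ patients and imputed from surrogates for the rest. With a fixed number of confounders, the average treatment effect can be estimated at the root-$n$ rate when either a propensity score model or an outcome model is correct, however poor the imputation. We determine what happens when these are non-sparse generalized linear models in $p\gg n$ confounders. Let $N\asymp n^a$ and $p\asymp n^b$ with $1<b<a$, and let $\delta$ bound the imputation error. For the logistic and other binary outcome links, doubly robust root-$n$ estimation is possible if and only if
$$\delta^{J}(p/N)^{1/2}=O(n^{-1/2}),\qquad J=\Big\lfloor\frac{a-1}{b-1}\Big\rfloor+1 .$$
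In particular, an imputation error of order $n^{-1/4}$ suffices for every $b<a$. The estimator attaining the threshold does not use $\delta$. Strictly inside the feasible region it yields normal confidence intervals and is locally efficient.

**Key words:** balancing weights, causal inference, double robustness, high-dimensional confounding, minimax lower bound, surrogate outcomes.

## 1. Introduction

Comparing two treatments in electronic health records usually requires chart review to ascertain the outcome $Y$. Only a small random sample of charts can be reviewed. The treatment $T$, baseline covariates $X$ and post-treatment surrogates $W$ are extracted automatically for everyone. The number of plausible confounders can therefore exceed the number of labels while remaining well below the number of records.

For fixed dimension, Cheng, Ananthakrishnan and Cai (2021) gave a semi-supervised (SS) estimator of the average treatment effect (ATE) with three properties. It is root-$n$ consistent and asymptotically normal if either a propensity score (PS) model or a baseline outcome model is correct. This double robustness survives misspecification of the imputation model. The estimator is also efficient when the PS and imputation models are correct. They left diverging dimension as an open problem.

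Kallus and Mao (2020) later obtained efficient estimators with flexible nuisance fits under rate conditions. Chakrabortty, Dai and Tchetgen Tchetgen (2022) allowed high-dimensional covariates and a wrong outcome model when the PS is estimated accurately enough. Hou, Mukherjee and Cai (2021) and Zhang, Chakrabortty and Bradic (2023) obtained inference under either working model by assuming sparsity. With fully observed outcomes, Su et al. (2023) handled a non-sparse logistic PS whose dimension grows up to the $2/3$ power of the sample size. These results do not cover a wrong PS model together with an outcome model that has more nonzero coefficients than there are labels.

We give a necessary and sufficient condition for double robustness in this regime. Once $p$ exceeds $\max(n,N/n)$ by a power of $n$, no estimator can be both doubly robust at the root-$n$ rate and robust to arbitrary imputations. A slowly converging imputation restores double robustness, and we find the exact accuracy needed. A first-order correction leaves a remainder $\delta(p/N)^{1/2}$. We reduce it to $\delta^J(p/N)^{1/2}$ and show that the resulting threshold cannot be improved.

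Section 2 describes the estimator and the results, and Section 3 discusses their limits. Formal statements and proofs are in the Web Appendices.

## 2. Method

### 2.1 Notation and Sampling Framework

There are $N$ independent copies of $(Y,Z)$, where $Z=(X,T,W)$ and $T\in\{0,1\}$. The outcome is seen for $n$ of them, chosen completely at random. The law $P$ may change with $n$. The vector $X$ contains an intercept and has dimension at most $p$, and $W$ is unrestricted. Throughout,
$$N\asymp n^a,\qquad p\asymp n^b,\qquad a>1,\qquad 0<b<a,\qquad \epsilon=(p/N)^{1/2}.$$

Write $Pf$ for the integral of $f$ over a new record and $\|f\|_r$ for its $L_r(P)$ norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Euclidean norm of the entries of a tensor.

Let $D=(X^\top,T)^\top$ and $D^k=(X^\top,k)^\top$ for $k=0,1$. Put $\pi(X)=E(T\mid X)$, $\mu(D)=E(Y\mid D)$ and $\xi(Z)=E(Y\mid Z)$. Under consistency, positivity and no unmeasured confounding, the ATE is
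$$\Delta=E\{\mu(D^1)-\mu(D^0)\}=E(UY),\qquad U=\frac{T}{\pi(X)}-\frac{1-T}{1-\pi(X)} .$$

### 2.2 Working Models and Imputation Error

For a known constant $B\ge2$, the working models are
$$\pi(X)=g_\pi(\alpha^\top X),\quad\|\alpha\|\le B,\qquad\text{and}\qquad\mu(D)=g_\mu(\beta^\top D),\quad\|\beta\|\le B. \tag{1}$$
Neither coefficient vector need be sparse. A wrong model need not have a pseudo-true parameter.

We are given an imputation $\tilde Y=\tilde\xi(Z)$. It may come from a clinical rule, from external data, or from any learner trained on $o(n)$ labels that are then discarded. Our results hold along arbitrary sequences $(P,\tilde\xi)$, so we condition on that training and treat $\tilde\xi$ as fixed. We measure its error by
$$\delta=\|m\|,\qquad m=E\{D(Y-\tilde Y)\}.$$

We assume the following.

* **(C1)** $E(XX^\top)\succeq I/B$, and $\|v^\top X\|_r\le Br^{1/2}\|v\|$ for all $v$ and all $r\ge1$.
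* **(C2)** $1/B\le\pi(X)\le1-1/B$ and $E(Y^4+\tilde Y^4\mid D)\le B$.
* **(C3)** Both links are infinitely differentiable with positive first derivative, and each derivative of order at least one is bounded. The range of $g_\pi$ is $(0,1)$.

Under (C1), $\delta\le C\|\tilde\xi-\xi\|_2$. It can be much smaller, because it records only the linear association of the error with $D$.

### 2.3 Higher-Order Correction of the Imputations

Reserve half of the unlabeled records and $n_0$ labeled records for training, where $n/\log n\le n_0\le n/2$. Put $\lambda=\max(1,p/n_0)$. Fix an order $J\ge1$ and an integer $K$ such that
$$(J-1)(b-1)<b,\qquad (K+1-J)(a-b)>a. \tag{2}$$
Divide each training set into a fixed number of nearly equal blocks. Every empirical mean in this subsection uses a new block, and $\mathbb P'$ denotes the mean over a new unlabeled block.

The plan is to fit the outcome model to $\tilde Y+t(Y-\tilde Y)$ and expand the fit in $t$. The coefficients of $t^0,\ldots,t^{J-1}$ are then estimated almost without bias. We use the established device of estimating polynomials by products over independent samples (Robins et al., 2008; Bonhomme et al., 2026; Chang and Kuchibhotla, 2026).

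Take $R=\tilde Y$ and $g=g_\mu$, and compute the pilots
$$\theta_0\in\arg\min_{\|\theta\|\le2B}\mathbb P'\Big\{\int_0^{\theta^\top D}g(u)\,du-R\,\theta^\top D\Big\},\qquad A=[\mathbb P'\{g'(\theta_0^\top D)DD^\top\}]^{-1},$$
with $A=0$ if the inverse does not exist. For a smooth function $\phi$, define
$$\phi[d;v_1,\ldots,v_K]=\sum_{r=0}^K\frac{\phi^{(r)}(\theta_0^\top d)}{r!}\prod_{l=1}^r d^\top v_l .$$

We define random vector polynomials in $t$ recursively. The polynomial of level zero is $0$. A polynomial of level $s+1$ is
$$V(t)=V_1(t)+A\Big(t\,\hat m+\mathbb P'\big\{D\,(R-g[D;V_1(t),\ldots,V_K(t)])\big\}\Big). \tag{3}$$
Here $V_1,\ldots,V_K$ are polynomials of level $s$ built from disjoint blocks, and $\hat m$ is the mean of $D(Y-\tilde Y)$ over a new labeled block. Finally take $K$ polynomials of level $K$, built from disjoint blocks, and set
$$\hat\mu(d)=\sum_{j=0}^{J-1}\big\{\text{coefficient of }t^j\text{ in }g[d;V_1(t),\ldots,V_K(t)]\big\}. \tag{4}$$

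The term of degree $j$ has noise of order at most $\lambda^{j/2}$, so $\hat\mu$ need not be consistent when $p\gg n$. This is tolerable because $\hat\mu$ will appear only in an average over order $N$ records.

### 2.4 Doubly Robust Weighting

Repeat the construction on separate blocks, with $(X,T,g_\pi)$ in place of $(D,R,g)$ and with $\hat m=0$. Fitting the two nuisance functions on separate samples follows Newey and Robins (2018). Let $\phi_1$ and $\phi_0$ be smooth compactly supported functions that equal $1/g_\pi$ and $1/(1-g_\pi)$ on $g_\pi^{-1}([1/B,1-1/B])$. Using the PS pilots and $K$ independent PS vectors of level $K$, put
$$\hat U=T\phi_1[X;V_1,\ldots,V_K]-(1-T)\phi_0[X;V_1,\ldots,V_K].$$

The remaining $M\asymp N$ records form the evaluation sample. Let $\mathbb P_M$ be their mean and $\mathbb P_L$ the mean over the $n_1=n-n_0$ that are labeled. For weights $w\in\mathbb R^M$, the imbalance of a scalar or tensor function $f$ is
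$$\mathcal B_w(f)=\mathbb P_M\{wf(D)-f(D^1)+f(D^0)\}.$$

Let $|f|_r$ be the $L_r$ norm under the uniform distribution on the $2M$ points $D_i^0,D_i^1$. Write $|v|_r$ when $f(d)=v^\top d$. With $q=2K+2$ and the outcome pilot $\theta_0$, define
$$\mathcal F_0=\Big\{g_\mu^{(r)}(\theta^\top d)\prod_{l=1}^r v_l^\top d:\ 0\le r\le K,\ \|\theta\|\le2B,\ |v_l|_q\le1\Big\},$$
$$\mathcal F_1=\Big\{p^{-(k-1)/2}g_\mu^{(r)}(\theta_0^\top d)\Big(\prod_{l=1}^{r-k}v_l^\top d\Big)d^{\otimes k}:\ 1\le k\le r\le K,\ |v_l|_\infty\le1\Big\},$$
and let $I(w)=\sup_{f\in\mathcal F_0\cup\mathcal F_1}\|\mathcal B_w(f)\|_F$. Controlling worst-case imbalance is the approach of Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021). Here $\mathcal F_0$ controls the bias of $\hat\mu$, and $\mathcal F_1$ controls its noise.

Let $\omega\to\infty$ arbitrarily slowly, with $\omega\le\log n$. If $I(\hat U)\le\omega\epsilon$, take $w=\hat U$. Otherwise take the minimizer of the convex function $I$ over $[-B,B]^M$ that has least Euclidean norm. The estimator is
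$$\hat\Delta=\mathbb P_M(w\tilde Y)+\mathbb P_L\{w(Y-\tilde Y)\}-\mathcal B_w(\hat\mu). \tag{5}$$

### 2.5 Consistency and Asymptotic Normality of $\hat\Delta$

Let $\zeta_i=w_i(Y_i-\tilde Y_i)$, defined for unlabeled records through their unseen outcomes. Theorem 1 in Web Appendix B shows that, if either model in (1) is correct,
$$\hat\Delta-\Delta=(\mathbb P_L-\mathbb P_M)\zeta+O_p\Big[\frac{\omega}{N^{1/2}}\big\{\lambda^{(J-1)/2}+\delta^Jp^{1/2}\big\}\Big]+o_p(n^{-1/2}). \tag{6}$$
If the PS model is correct, then for any imputation,
$$\hat\Delta-\Delta=(\mathbb P_L-P)\{U(Y-\tilde Y)\}+O_p\{N^{-1/2}\lambda^{(J-1)/2}\}+o_p(n^{-1/2}). \tag{7}$$
When the remainders are negligible, the labeled sample variance of $\zeta$ gives Wald intervals under either model.

For fixed dimension, take $b<a-1$ and $J=1$. The remainder in (6) is then negligible for every imputation, which recovers the robustness guarantee of Cheng et al. (2021). No smoothness of the covariate density is needed.

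### 2.6 Efficiency and Optimality

The efficient influence function when the law of $Z$ is known is $U(Y-\xi)$ (Cheng et al., 2021). By (7), $\hat\Delta$ has this influence function if the PS model is correct, $\|\tilde\xi-\xi\|_2\to0$, $n_0=o(n)$ and $\lambda^{J-1}=o(N/n)$.

Now let $1<b<a$. Raising $J$ in (6) shrinks the bias and inflates the noise. The largest order whose noise is compatible with the root-$n$ rate is
$$J_*=\Big\lfloor\frac{a-1}{b-1}\Big\rfloor+1\ge2 .$$
Theorem 2 in Web Appendix C shows that no estimator improves on the resulting condition. For an outcome link with values in $(0,1)$, root-$n$ estimation uniformly over laws with one correct model and $\delta\le\delta_n\le1$ is possible **if and only if**
$$\delta_n=O(n^{-\kappa}),\qquad\kappa=\frac{(1+b-a)_+}{2J_*}. \tag{8}$$
The same threshold holds if the imputation error is measured by $\|\tilde\xi-\xi\|_2$.

The exponent $\kappa$ is always below $1/4$. For example, if $N=n^{1.5}$ and $p=n^{1.2}$, the first-order remainder requires $\delta=O(n^{-7/20})$, whereas the exact requirement is $\delta=O(n^{-7/60})$. For $a\le2$, the exponent has infinitely many jumps as $b$ decreases to one.

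If $\kappa>0$, the ratio $(a-1)/(b-1)$ is not an integer, and $\delta=o(n^{-\kappa})$, the remainder in (6) can be made $o_p(n^{-1/2})$. It suffices to take $J=J_*$, $n_0=\lceil n/\log n\rceil$ and $\omega$ growing slowly enough.

## 3. Discussion

In fixed dimension, the quality of the imputation affects only the asymptotic variance. For $\max(1,a-1)<b<a$, it decides whether doubly robust root-$n$ estimation is possible at all.

The estimator is a theoretical construction. Its number of blocks is fixed but can be large, and we do not know how to evaluate $I(w)$ in polynomial time. Under a wrong PS model, the leading term of (6) has data-dependent weights, and we claim normality but not efficiency. We have not determined the exact minimax rate when (8) fails.

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B* **80**, 597–623.

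Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chakrabortty, A., Dai, G. and Tchetgen Tchetgen, E. (2022). A general framework for treatment effect estimation in semi-supervised and high dimensional settings. arXiv:2201.00468.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cheng, D., Ananthakrishnan, A. N. and Cai, T. (2021). Robust and efficient semi-supervised estimation of average treatment effects with application to electronic health records data. *Biometrics* **77**, 413–423. arXiv:1804.00195.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

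Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5**, 361–374.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* **49**, 3206–3227.

Hou, J., Mukherjee, R. and Cai, T. (2021). Efficient and robust semi-supervised estimation of ATE with partially annotated treatment and response. arXiv:2110.12336.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**, no. 52.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

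Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume I. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.

## Web Appendix A: Supporting Lemmas

Constants $c,C$ do not depend on $n$ or $(P,\tilde\xi)$, and $n$ is taken sufficiently large. By (C1) and (C2), the vectors $D,D^0,D^1$ are uniformly sub-Gaussian, $E(DD^\top)\succeq cI$, and $\|f(D^k)\|_s\le C\|f(D)\|_s$. For fixed $r$ and $s$, Hölder's inequality gives
$$\Big\|\prod_{l\le r}v_l^\top D\Big\|_s\le C\prod_{l\le r}\|v_l\|. \tag{A1}$$
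If $\Lambda$ is multilinear with $|\Lambda(v_1,\ldots,v_r)|\le\prod_l\|v_l\|$, and $S_1,\ldots,S_r$ are independent, the Efron–Stein inequality gives
$$\operatorname{var}\Lambda(S_1,\ldots,S_r)\le\sum_l\|\operatorname{cov}S_l\|\prod_{l'\ne l}E\|S_{l'}\|^2. \tag{A2}$$

We use the following standard facts (Vershynin, 2018). With order $N$ observations, a sub-Gaussian second-moment matrix of dimension $O(p)$ is estimated with operator error $O_p(\epsilon)$. Frequencies over a class of VC dimension $O(p)$ have uniform error $O_p(\epsilon)$. The unit ball of any $k$-dimensional normed space has an $x$-net of size at most $(3/x)^k$ for $x\le1$.

Lemmas 1–3 apply to both versions of the construction, with $m=0$ for the PS. Write $H(\theta)=P\{g'(\theta^\top D)DD^\top\}$.

**Lemma 1.** *We have $H(\theta)\succeq cI$ for $\|\theta\|\le2B$, and*
$$\|A\|=O_p(1),\qquad\|I-AH(\theta_0)\|=O_p(\epsilon).$$
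*If $P[D\{R-g(\theta_*^\top D)\}]=0$ for some $\|\theta_*\|\le2B$, then $\|\theta_0-\theta_*\|=O_p(\epsilon)$.*

*Proof.* By the Paley–Zygmund and Markov inequalities, the events
$$\{|v^\top D|\ge c,\ |\theta^\top D|\le C,\ |\theta'^\top D|\le C\}$$
have probabilities bounded below, uniformly over unit $v$ and $\|\theta\|,\|\theta'\|\le2B$. Since $g'$ is bounded below on $[-C,C]$, this gives $H(\theta)\succeq cI$. Given $\theta_0$, the vector $g'(\theta_0^\top D)^{1/2}D$ is sub-Gaussian, and the assertions about $A$ follow.

The displayed events have VC dimension $O(p)$, so their frequencies are also bounded below with probability tending to one. Monotonicity of $g$ and the first-order condition for $\theta_0$ then give
$$c\|\theta_0-\theta_*\|^2\le\mathbb P'\big[\{g(\theta_0^\top D)-g(\theta_*^\top D)\}(\theta_0-\theta_*)^\top D\big]\le(\theta_0-\theta_*)^\top\mathbb P'[D\{R-g(\theta_*^\top D)\}],$$
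where $\mathbb P'$ is the block defining $\theta_0$. The last vector has mean squared norm $O(p/N)$. ∎

From now on we condition on pilots that satisfy the applicable bounds of Lemma 1 with a large fixed constant. This event has probability arbitrarily close to one, which suffices for statements in probability. Conditional moments carry the subscript $0$.

**Lemma 2.** *Let $V_{[j]}$ be the coefficient of $t^j$ in a polynomial of level at most $K$. Put $\sigma_0^2=1/N$ and $\sigma_j^2=\lambda^j/p$ for $j\ge1$. Whether or not the model is correct,*
$$\|E_0V_{[j]}\|\le C,\qquad\|\operatorname{cov}_0V_{[j]}\|\le C\sigma_j^2,\qquad E_0\|V_{[j]}\|^2\le C\lambda^j .$$

*Proof.* The first two bounds imply the third. We induct on the level. By (3), $V_{[j]}$ is a sum of boundedly many terms of four kinds.

* The coefficient $V_{1,[j]}$ is covered by induction.
* If $j=1$, the term $A\hat m$ has bounded mean and covariance $O(1/n_0)=O(\sigma_1^2)$.
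* If $j=0$, the term $A\mathbb P'[D\{R-g(\theta_0^\top D)\}]$ has bounded mean and covariance $O(1/N)$.
* The remaining terms are constant multiples of $A\mathbb P'\{Dg^{(r)}(\theta_0^\top D)\prod_{l\le r}D^\top V_{l,[j_l]}\}$, with $r\ge1$ and $\sum_lj_l=j$.

A term of the last kind has bounded mean, by independence and (A1). Project it on a unit vector. Its variance given the $V_l$ has expectation at most $C\lambda^j/N$. Its mean given the $V_l$ is a bounded multilinear form, whose variance is at most $C\sum_l\sigma_{j_l}^2\lambda^{j-j_l}$ by (A2). Both bounds are $O(\sigma_j^2)$ because $p\le N$. ∎

For a vector $x$, let $v(x)$ be the $K$th iterate, started at zero, of
$$\Phi_x(v)=v+A\big(x+P\{D(R-g[D;v,\ldots,v])\}\big).$$
It is a polynomial in $x$ of bounded degree.

**Lemma 3.** *Let $\phi$ have bounded derivatives of orders $1,\ldots,K+1$. At level $K$,*
$$E_0V(t)=v(tm),\qquad E_0\,\phi[d;V_1(t),\ldots,V_K(t)]=\phi[d;v(tm),\ldots,v(tm)].$$
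*If $P[D\{g(\theta^\top D)-R\}]=x$ and $\|\theta-\theta_0\|=O(\epsilon)$, then*
$$\|\theta_0+v(x)-\theta\|+\big\|\phi[D;v(x),\ldots,v(x)]-\phi(\theta^\top D)\big\|_4=O(\epsilon^{K+1}).$$

*Proof.* The identities follow by induction, because the factors of each product come from disjoint blocks.

Put $v_*=\theta-\theta_0$. Taylor's theorem and (A1) give $\|\Phi_x(v_*)-v_*\|=O(\epsilon^{K+1})$. On a ball of radius $O(\epsilon)$ about zero, the derivative of $\Phi_x$ has norm at most $\|I-AH(\theta_0)\|+O(\epsilon)=O(\epsilon)$. Hence the $s$th iterate is within $O(\epsilon^{s+1})$ of $v_*$ for $s\le K$. Applying Taylor's theorem and (A1) to $\phi$ completes the proof. ∎

**Lemma 4.** *We always have $\|\hat U\|_4=O_p(1)$ and $\|\hat\mu\|_4=O_p(\lambda^{(J-1)/2})$. If the PS model is correct, then $\|\hat U-U\|_4=O_p(\epsilon)$. In that case, for any function $f$ independent of the PS blocks,*
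$$P\{(\hat U-U)f\}=O_p(N^{-1/2}\|f\|_2).$$

*Proof.* The first two bounds follow from (A1) and Lemma 2. Under the PS model, apply Lemma 3 with $x=0$ and $\theta=\alpha$. This gives $\|E_0V\|=O(\epsilon)$ and, by (2),
$$\|E_0\hat U-U\|_4=O(\epsilon^{K+1})=o(N^{-1/2}).$$
Lemma 2 then gives $E_0\|V\|^2=O(\epsilon^2)$. Together with $\|\theta_0-\alpha\|=O(\epsilon)$, this bounds $\|\hat U-U\|_4$. Finally, $P(\hat Uf)$ is a finite sum of multilinear forms in $V_1,\ldots,V_K$, each of norm at most $C\|f\|_2$. By (A2) and Lemma 2, its variance is at most $C\|f\|_2^2/N$. ∎

**Lemma 5.** *We have $\mathbb P_Mw^4=O_p(1)$, and $I(w)\le\omega\epsilon$ with probability tending to one. If the PS model is correct, then $w=\hat U$ with probability tending to one.*

*Proof.* The first claim follows from Lemma 4. Since $|U_i|\le B$, we have $I(w)\le\max\{\omega\epsilon,I(U)\}$. For the second claim it therefore suffices to show that $I(U)=O_p(\epsilon)$.

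Condition on the pilots and the evaluation covariates. With probability tending to one, the Gram matrix of the $2M$ points $D_i^0,D_i^1$ has norm at most $CM$. Each point also has squared norm at most $Cp$, because $\log N=o(p)$. Direct calculation gives
$$\mathcal B_U(f)=\mathbb P_M\Big[(T-\pi)\Big\{\frac{f(D^1)}{\pi}+\frac{f(D^0)}{1-\pi}\Big\}\Big], \tag{A3}$$
where the $T_i-\pi(X_i)$ are independent, centered and bounded by one.

*The class $\mathcal F_0$.* By Hölder's inequality, $|f|_2\le C$ on this class. For $r\ge1$, boundedness and Lipschitz continuity give
$$|g_\mu^{(r)}(\theta^\top\cdot)-g_\mu^{(r)}(\theta'^\top\cdot)|_q\le C\|\theta-\theta'\|^{2/q}.$$
For $r=0$, the $|\cdot|_2$ distance is at most $C\|\theta-\theta'\|$. Cover $\theta$ in Euclidean norm and each linear function $v_l^\top d$ in $|\cdot|_q$. Hölder's inequality then bounds the log covering number of $\mathcal F_0$, at $|\cdot|_2$ radius $x$, by $Cp\log(C/x)$. By (A3), $M^{1/2}\mathcal B_U$ has sub-Gaussian increments in this metric. Dudley's entropy inequality gives $E\sup_{\mathcal F_0}|\mathcal B_U|\le C\epsilon$.

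*The class $\mathcal F_1$.* For $f\in\mathcal F_1$, the Gram matrix of its $2M$ values is the entrywise product of two matrices. One is the Gram matrix of the points. The other is positive semidefinite with bounded diagonal. Schur's bound $\|S\circ S'\|\le(\max_iS_{ii})\|S'\|$, valid for positive semidefinite $S,S'$, shows that the product has norm at most $CM$. Its trace is at most $CMp$. The same bounds hold for the vectors in braces in (A3).

If $e_i$ are independent, centered and bounded by one, and vectors $x_i$ have Gram matrix $\Sigma$, then
$$\Pr\Big(\Big\|\sum_ie_ix_i\Big\|^2>2\operatorname{tr}\Sigma+3x\|\Sigma\|\Big)\le e^{-x}$$
(Hsu, Kakade and Zhang, 2012). Thus $\|\mathcal B_U(f)\|_F^2\le C(p+x)/M$ with probability at least $1-e^{-x}$. For fixed $k$ and $r$, the imbalance is multilinear in the $v_l$. Its supremum is therefore at most twice its maximum over $(2K)^{-1}$-nets in $|\cdot|_\infty$. These nets give at most $e^{Cp}$ functions, and a union bound yields $\sup_{\mathcal F_1}\|\mathcal B_U\|_F=O_p(\epsilon)$.

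The same norm bounds imply $I(\hat U)\le I(U)+C\{\mathbb P_M(\hat U-U)^2\}^{1/2}$. Under the PS model this is $O_p(\epsilon)$ by Lemma 4, which proves the last claim. ∎

## Web Appendix B: Consistency and Asymptotic Normality of $\hat\Delta$

**Theorem 1.** *Assume (C1)–(C3) and (2).*

*(a) If either model in (1) is correct, then (6) holds, and its leading term is $O_p(n^{-1/2})$.*

*(b) If the PS model is correct, then (7) holds.*

*(c) Suppose the remainder in an applicable expansion, (6) or (7), is $o_p(n^{-1/2})$. Let $\hat\sigma^2$ be the labeled sample variance of $\zeta$. If $\hat\sigma$ is bounded away from zero in probability, then $n_1^{1/2}(\hat\Delta-\Delta)/\hat\sigma$ converges in law to $N(0,1)$. This condition on $\hat\sigma$ holds if $\operatorname{var}(Y\mid Z)\ge1/B$.*

*Proof.* **Step 1: decomposition.** From (5),
$$\hat\Delta-\Delta=(\mathbb P_L-\mathbb P_M)\zeta+\mathcal B_w(\mu-\hat\mu)+\mathbb P_M[w\{Y-\mu(D)\}]+(\mathbb P_M-P)\{\mu(D^1)-\mu(D^0)\}.$$
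The weights depend on the evaluation sample only through $D_1,\ldots,D_M$. By (C2) and Lemma 5, the last two terms are $O_p(N^{-1/2})$, and $\mathbb P_M\zeta^4=O_p(1)$.

Permuting the evaluation records permutes the weights in the same way. Given the training data and the unordered values $\zeta_i$, the labeled values are therefore a simple random sample. Hence the first term is $O_p(n^{-1/2})$. It remains to bound $\mathcal B_w(\mu-\hat\mu)$.

**Step 2: correct PS model.** By Lemma 5 we may replace $w$ by $\hat U$. Given the training data, $\mathcal B_{\hat U}(\mu-\hat\mu)$ has mean $P\{(\hat U-U)(\mu-\hat\mu)\}$ and standard deviation at most
$$CN^{-1/2}(1+\|\hat U\|_4)\|\mu-\hat\mu\|_4 .$$
The function $\hat\mu$ is independent of the PS blocks, so Lemma 4 bounds both quantities by $O_p(N^{-1/2}\lambda^{(J-1)/2})$. Also $\|(\hat U-U)(Y-\tilde Y)\|_2=o_p(1)$ and $n/N\to0$. This proves (7), and (6) under the PS model.

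**Step 3: correct outcome model, bias.** Write $g=g_\mu$. We show that
$$\mathcal B_w(\mu-E_0\hat\mu)=O_p(\omega\epsilon\delta^J+N^{-1/2}). \tag{B1}$$
For $r\le K$ and $\|\theta\|\le2B$, the definition of $\mathcal F_0$ gives
$$\Big|\mathcal B_w\Big\{g^{(r)}(\theta^\top d)\prod_{l\le r}v_l^\top d\Big\}\Big|\le I(w)\prod_{l\le r}|v_l|_q . \tag{B2}$$
For vectors not depending on the evaluation sample, $E\prod_l|v_l|_q\le C\prod_l\|v_l\|$.

Let $c_1>0$ be a small constant, chosen below. Suppose first that $\delta>c_1$. By Lemmas 2 and 3, both $\mu$ and $E_0\hat\mu$ are finite sums of functions as in (B2), with bounded vectors. Then (B1) follows from Lemma 5.

Now suppose $\delta\le c_1$. The map $\Psi(\theta)=P\{Dg(\theta^\top D)\}$ has bounded derivatives of each positive order. By Lemma 1, it is the gradient of a uniformly strongly convex function on the unit ball about $\beta$. It therefore has a smooth inverse, with bounded derivatives and values in that ball, on a ball of fixed radius about $\Psi(\beta)=P(DY)$.

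Write $m=\delta e$ with $\|e\|=1$. If $c_1$ is small enough, we may define
$$\theta(z)=\Psi^{-1}\{P(D\tilde Y)+ze\},\qquad f_z(d)=g\{\theta(z)^\top d\},\qquad|z|\le c_1 .$$
Then $\|\theta(z)\|\le2B$ and $f_\delta=\mu$. Lemma 1 applies with $\theta_*=\theta(0)$.

Let $Q_z(d)=g[d;v(ze),\ldots,v(ze)]$, a polynomial in $z$ of bounded degree. For $|z|\le\epsilon$, Lemma 3 gives $\|Q_z-f_z\|_4=O(\epsilon^{K+1})$. The degree-$K$ Taylor polynomial of $f_z$ at zero has the same error. By Lagrange interpolation on $[-\epsilon,\epsilon]$, the coefficients of $z^j$ in these two polynomials differ by $O(\epsilon^{K+1-j})$ in $L_4$.

By Lemma 3, $E_0\hat\mu$ is the part of $Q_z$ of degree below $J$, evaluated at $z=\delta$. Taylor's theorem and (2) now give
$$\mu-E_0\hat\mu=\frac{\delta^J}{(J-1)!}\int_0^1(1-x)^{J-1}\,\partial_z^Jf_z\big|_{z=x\delta}\,dx+e_n,\qquad\|e_n\|_4=O(N^{-1/2}).$$
The Cauchy–Schwarz inequality gives $\mathcal B_w(e_n)=O_p(N^{-1/2})$. By the chain rule, $\partial_z^Jf_z$ is a finite sum of functions as in (B2). Their vectors are derivatives of $\theta(z)$, which are deterministic and bounded. Integrating (B2) and applying Markov's inequality to the integral of the products proves (B1).

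**Step 4: correct outcome model, noise.** Put $\bar v_j=E_0V_{[j]}$ at level $K$. The difference $\hat\mu-E_0\hat\mu$ is a finite sum of constant multiples of
$$g^{(r)}(\theta_0^\top d)\prod_{l\notin S}d^\top\bar v_{j_l}\prod_{l\in S}d^\top(V_{l,[j_l]}-\bar v_{j_l}),$$
where $\varnothing\ne S\subseteq\{1,\ldots,r\}$ and $\sum_lj_l\le J-1$.

Given the pilots, the centered vectors are independent of each other and of the weights and evaluation sample. The covariance of their tensor product is the tensor product of their covariances. Condition also on the weights and evaluation sample. By Lemma 2 and the definition of $\mathcal F_1$, the imbalance of the displayed term has second moment at most
$$C\,I(w)^2p^{|S|-1}\prod_{l\in S}\sigma_{j_l}^2\prod_{l\notin S}|\bar v_{j_l}|_\infty^2\le\frac{C\omega^2}{N}\prod_{l\in S}\lambda^{j_l}\prod_{l\notin S}|\bar v_{j_l}|_\infty^2, \tag{B3}$$
where the inequality holds when $I(w)\le\omega\epsilon$. Sub-Gaussianity gives $|\bar v_j|_\infty^2=O_p(\|\bar v_j\|^2\log N)$. Hence
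$$\mathcal B_w(\hat\mu-E_0\hat\mu)=O_p\{\omega N^{-1/2}\lambda^{(J-1)/2}(\log N)^{K/2}\}.$$

We remove the logarithm in three cases.

* If $b\le1$, then $\lambda=O(\log n)$, and the bound is $o_p(n^{-1/2})$.
* If $b>1$ and $\delta>c_1$, the first inequality in (2) makes the bound $o_p(\omega\epsilon\delta^J)$.
* If $b>1$ and $\delta\le c_1$, Lemma 3 gives $\|\bar v_0\|=O(\epsilon)$. Thus $\|\bar v_j\|^2\log N=O(\lambda^j)$ for every $j\ge0$, and (B3) gives the bound without the logarithm.

Together with (B1), this proves (6).

**Step 5: normality.** Let $s^2=\mathbb P_M\zeta^2-(\mathbb P_M\zeta)^2$. The sampling description in Step 1 and $\mathbb P_M\zeta^4=O_p(1)$ give $\hat\sigma^2-s^2=o_p(1)$.

The standardized mean of a simple random sample is asymptotically normal when the sample size diverges, the sampling fraction vanishes, the population fourth moment is bounded, and the population variance is bounded below (Hájek, 1960). Applying this conditionally proves the limit in (c).

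For the last assertion, note that the function $g_\mu'(0)T$ belongs to $\mathcal F_0$. Lemma 5 gives $\mathbb P_M(wT)=1+o_p(1)$, so $\mathbb P_Mw^2\ge1-o_p(1)$. Given the training data and all $Z_i$, the $\zeta_i$ are independent with variances at least $w_i^2/B$. Their average fourth moment is $O_p(1)$, so Chebyshev's inequality gives $s^2\ge1/B-o_p(1)$. ∎

**Corollary 1.** *Under the conditions of Theorem 1, suppose the PS model is correct, $\|\tilde\xi-\xi\|_2\to0$, $n_0=o(n)$ and $\lambda^{J-1}=o(N/n)$. Then, summing over the labeled records,*
$$n^{1/2}(\hat\Delta-\Delta)=n^{-1/2}\sum_{i=1}^nU_i\{Y_i-\xi(Z_i)\}+o_p(1).$$

*Proof.* In the centered mean in (7), replace $\tilde\xi$ by $\xi$ and restore the $n_0$ training records. Each change has variance $o(1/n)$. ∎

## Web Appendix C: The Sharp Threshold

Let $\mathcal P_n(\delta_n)$ consist of the pairs $(P,\tilde\xi)$ that satisfy (C1) and (C2), have at least one correct model in (1), and have $\delta\le\delta_n$. Define the minimax error
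$$\mathcal R_n(\delta_n)=\inf\Big\{r:\ \inf_{\check\Delta}\sup_{\mathcal P_n(\delta_n)}\Pr(|\check\Delta-\Delta|>r)\le\tfrac14\Big\},$$
where $\check\Delta$ is any function of the observed data and $\tilde\xi$.

**Theorem 2.** *Let $1<b<a$ and $0\le\delta_n\le1$. Suppose (C3) holds, $g_\mu$ takes values in $(0,1)$, and $B$ exceeds a constant depending only on $g_\mu$ and $J_*$. Then*
$$\mathcal R_n(\delta_n)=O(n^{-1/2})\quad\Longleftrightarrow\quad\delta_n^{J_*}(p/N)^{1/2}=O(n^{-1/2}).$$
*Necessity holds even within the subclass where $Y$ is binary, the covariates are standard Gaussian, the outcome model is correct, and $\|\tilde\xi-\xi\|_2\le\delta_n$.*

The lower bound hides the confounding in a random direction with vanishing low-order moments, as in Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024). Here the labels carry information about that direction under both hypotheses. We control this information by a leave-out argument in the spirit of the cavity method (Talagrand, 2011).

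*Proof of sufficiency.* Take $n_0=\lfloor n/2\rfloor$. If $a\ge b+1$, use $J=1$. Otherwise use $J=J_*$, for which $(J-1)(b-1)\le a-1<b$ and $\lambda^{J-1}=O(N/n)$.

In both cases, Theorem 1 gives $\hat\Delta-\Delta=O_p(\omega n^{-1/2})$ along every sequence in the class. Hence $n^{1/2}\mathcal R_n(\delta_n)=O(\omega)$. Since $\omega$ may diverge arbitrarily slowly, $n^{1/2}\mathcal R_n(\delta_n)$ is bounded.

*Proof of necessity.* Write $J=J_*$ and $g=g_\mu$. Pass to a subsequence on which $\delta_n^{2J}np/N\to\infty$, which forces $a<b+1$. For a sufficiently small constant $c$, choose $0<\gamma\le c\delta_n$ such that
$$\Gamma=\gamma^{2J}np/N\to\infty,\qquad\Gamma\le\log n .$$
Then $\gamma$ is polynomially small in $n$.

**Step 1: the two hypotheses.** Let $X=(1,G^\top)^\top$ with $G\sim N(0,I_{p'})$ and $p'=p-1$, and let $W$ be constant. Draw $v$ uniformly from the unit sphere. Put $u=v^\top G$ and $S=2T-1$.

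Since $g$ is bounded and nonconstant, it is not a polynomial. Choose $c_0$ with $g^{(J)}(c_0)\ne0$, and set $\tilde\xi\equiv g(c_0)$. Choose $h$ supported on $[-1,1]$ with
$$|h|\le1,\qquad E\{h(u)u^j\}=0\quad(0\le j<J),\qquad E\{h(u)u^J\}\ne0 .$$
A multiple of the degree-$J$ orthogonal polynomial for the Gaussian weight on $[-1,1]$, extended by zero, has these properties. For a small constant $\eta\in(0,1)$, let
$$\tau=(\eta p/N)^{1/2},\qquad s=\tau\,E\{h(u)g(c_0+\gamma u)\}/g'(c_0).$$
Taylor's theorem gives $|s|\asymp\tau\gamma^J=(\eta\Gamma/n)^{1/2}$. Consider binary outcomes with
$$\begin{aligned}
H_0:&\quad E(S\mid G)=0,&\mu&=g(c_0+\gamma u+sS),\\
H_1:&\quad E(S\mid G)=\tau h(u),&\mu&=g(c_0+\gamma u).
\end{aligned}$$

The outcome model is correct in both cases. Both $\delta$ and $\|\tilde\xi-\xi\|_2$ are at most $C(\gamma+|s|)\le\delta_n$, so all these laws belong to the stated subclass. Under $H_1$ we have $\Delta=0$. Under $H_0$, $\Delta$ does not depend on $v$ and $|\Delta|\asymp|s|$.

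Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the observed data, averaged over $v$. We show that their total variation distance is at most $1/4$.

**Step 2: an intermediate law.** Let $\psi(u)=g(c_0+[\gamma u])$, where $[\cdot]$ clips to $[-1,1]$, and let $\psi_0=E\psi(u)$. Replacing the outcome probability under $H_1$ by $\psi(u)$ changes $\mathsf P_1$ by at most $n\Pr(|\gamma u|>1)=o(1)$. We make this replacement. Then
$$\bar h(y)=E\{h(u)\mid Y=y\}\quad\text{satisfies}\quad\tau\bar h(y)=\frac{s\,g'(c_0)(y-\psi_0)}{\psi_0(1-\psi_0)} .$$

Define $\mathsf Q$ by generating $v$, the $G_i$ and the labeled $Y_i$ as under $\mathsf P_1$. Then draw the signs $S_i$ independently with means $e_i$, where $e_i=\tau\bar h(Y_i)$ for labeled records and $e_i=0$ otherwise.

Given $v$, the unlabeled records have the same law under $\mathsf Q$ and $\mathsf P_0$. For a labeled record with $|\gamma u|\le1$, the four conditional probabilities of $(S,Y)$ are bounded below. By Taylor's theorem, they differ between the two laws by at most $C\{|s|\gamma(1+|u|)+s^2\}$. The squared Hellinger distance for one labeled record is therefore at most
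$$C(s^2\gamma^2+s^4)+2\Pr(|\gamma u|>1)=o(1/n).$$
Thus $\operatorname{TV}(\mathsf P_0,\mathsf Q)\to0$.

**Step 3: expansion of the divergence.** Let $\langle\cdot\rangle$ denote the posterior mean over $v$ given the labeled pairs $(G_i,Y_i)$. This posterior is the same under $\mathsf P_1$ and $\mathsf Q$. Put
$$x_i(v)=\frac{\tau h(v^\top G_i)-e_i}{(1-e_i^2)^{1/2}} .$$
Then
$$\frac{d\mathsf P_1}{d\mathsf Q}=\Big\langle\prod_{i=1}^N\Big\{1+x_i(v)\frac{S_i-e_i}{(1-e_i^2)^{1/2}}\Big\}\Big\rangle .$$
Given the covariates and labels, the products of standardized signs are orthonormal under $\mathsf Q$. Therefore
$$1+\chi^2(\mathsf P_1\,\|\,\mathsf Q)=\sum_{\mathcal I\subseteq\{1,\ldots,N\}}E\Big\langle\prod_{i\in\mathcal I}x_i(v)\Big\rangle^2. \tag{C.1}$$

Let $Q_0=N(0,I_{p'})\otimes\operatorname{Bernoulli}(\psi_0)$. Given $v$, a labeled pair has $Q_0$-density
$$\ell_v(G,y)=\Big\{\frac{\psi(u)}{\psi_0}\Big\}^y\Big\{\frac{1-\psi(u)}{1-\psi_0}\Big\}^{1-y},$$
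which lies between two positive constants.

Fix $\mathcal I$ with labeled part $\mathcal I_L$ of size $j$ and unlabeled part of size $k$. Let $\nu$ be the posterior of $v$ given only the labeled pairs outside $\mathcal I$. Conditionally on those pairs, the pairs in $\mathcal I_L$ have density $\nu(\prod_{\mathcal I_L}\ell_v)\ge c^j$, and
$$\Big\langle\prod_{\mathcal I}x_i\Big\rangle=\frac{\nu\big(\prod_{\mathcal I_L}\ell_v\prod_{\mathcal I}x_i\big)}{\nu\big(\prod_{\mathcal I_L}\ell_v\big)} .$$
Square this expression, multiply by the density, and bound the remaining denominator below by $c^j$. Integrating over the records in $\mathcal I$ gives
$$E\Big\langle\prod_{\mathcal I}x_i\Big\rangle^2\le C^j\,E\iint|K_L(\rho)|^j\,|K_U(\rho)|^k\,d\nu(v)\,d\nu(v'), \tag{C.2}$$
where $\rho=v^\top v'$ and
$$K_U(\rho)=\tau^2E\{h(v^\top G)h(v'^\top G)\},\qquad K_L(\rho)=E_{Q_0}\{\ell_v\,x(v)\,\ell_{v'}\,x(v')\}.$$
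In $K_L$, the symbol $x$ denotes the labeled version of $x_i$.

We use Mehler's identity: if $f$ has orthonormal Hermite coefficients $f_i$, then $E\{f(v^\top G)f(v'^\top G)\}=\sum_if_i^2\rho^i$. It gives $|K_U(\rho)|\le\tau^2|\rho|^J$.

For each $y$, the function $\ell_v\{h-\bar h(y)\}$ of $u$ is bounded and has Gaussian mean zero. For $1\le i<J$, its $i$th Hermite coefficient is $O(\gamma^{J-i})$. To see this, note that $\bar h(y)=O(\gamma^J)$, and expand $\ell_v$ in powers of $\gamma u$ on the support of $h$. Powers below $J-i$ contribute zero by the moment conditions on $h$. Consequently,
$$|K_L(\rho)|\le C\tau^2\sum_{i=1}^J\gamma^{2(J-i)}|\rho|^i\le C\tau^2(\gamma^{2J-2}|\rho|+|\rho|^J). \tag{C.3}$$

**Step 4: overlap of two posterior draws.** For each $y$, the function $\ell_v-1$ has Gaussian mean zero and $L_2$ norm at most $C\gamma$. Hence $E_{Q_0}(\ell_v\ell_{v'})\le1+C\gamma^2|\rho|$.

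Let $L_v$ be the product of $\ell_v$ over the at most $n$ pairs defining $\nu$. Let $\mathrm E_*$ average over independent uniform $v,v'$. Put $\bar L=\mathrm E_*L_v$ and $F_x=\mathrm E_*\{L_vL_{v'}1(|\rho|>x)\}$. Since $F_x\le\bar L^2$,
$$E\{\nu^{\otimes2}(|\rho|>x)\}=E_{Q_0}(F_x/\bar L)\le(E_{Q_0}F_x)^{1/2}\le\big[\mathrm E_*\{e^{Cn\gamma^2|\rho|}1(|\rho|>x)\}\big]^{1/2}.$$
For $x\ge\rho_0=4Cn\gamma^2/p'$, the exponent is at most $p'\rho^2/4$ on the event $|\rho|>x$. Integrating the spherical tail bound $\Pr_*(|\rho|>x)\le2e^{-p'x^2/2}$ then bounds the right side by $2e^{-p'x^2/8}$.

Thus, for every $\mathcal I$, the variable $|\rho|$ in (C.2) is stochastically dominated by
$$\bar\rho=\min(1,\rho_0+\Xi/\sqrt{p'}),\qquad\text{where }\Pr(\Xi>x)=\min(1,2e^{-x^2/8})\text{ for }x\ge0 .$$

**Step 5: conclusion.** Insert (C.2) and (C.3) into (C.1), and sum over $\mathcal I$ by the binomial theorem. This gives
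$$1+\chi^2(\mathsf P_1\,\|\,\mathsf Q)\le E\exp\big(Cn\tau^2\gamma^{2J-2}\bar\rho+CN\tau^2\bar\rho^{\,J}\big).$$
Here $n\tau^2\gamma^{2J-2}=\eta\Gamma/\gamma^2$ and $N\tau^2=\eta p$. Since $J\ge2$, we have $\bar\rho^{\,J}\le C(\rho_0^J+\Xi^2/p')$ and $p\gamma^4\ge p\gamma^{2J}=\Gamma N/n$. The exponent is therefore at most
$$C\Big\{\frac{\Gamma n}{p}+\Big(\frac{\Gamma n}{N}\Big)^{1/2}\Xi+\Gamma\,\frac Nn\Big(\frac np\Big)^J+\eta\,\Xi^2\Big\},$$
with $C$ independent of $\eta$. The first three coefficients tend to zero, because $\Gamma\le\log n$, $b>1$, $a>1$ and $J(b-1)>a-1$.

By dominated convergence, a sufficiently small fixed $\eta$ gives $\chi^2(\mathsf P_1\,\|\,\mathsf Q)\le1/16$ for all large $n$. Hence $\operatorname{TV}(\mathsf P_1,\mathsf Q)\le1/8$. With Step 2, the two original mixtures are within total variation distance $1/4$.

It follows that every estimator has error at least $c|s|$, with probability at least $3/8$, under some law in the subclass. Therefore $n^{1/2}\mathcal R_n(\delta_n)\ge c(\eta\Gamma)^{1/2}\to\infty$ along the subsequence. ∎
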